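\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\mypara}[1]{{\smallskip\noindent\bf #1}\hspace{0.1in}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\title{Near-Optimal Federated Learning on Every Energy Arrival Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a polylogarithmic factor, how fast energy harvesting clients can minimize a smooth non-convex loss from local gradients. The local datasets, the battery sizes and the energy arrival sequences are arbitrary and may differ across clients. The optimal rate is governed by one explicit min-cut quantity, which we call the energy depth. No algorithm beats this rate, even if it knows all future arrivals and takes any number of local steps. A single causal scheduler, which uses no model of the arrivals, attains the rate up to the polylogarithmic factor on every arrival sequence. Energy forecasts are therefore worth at most that factor. The result also shows that, with heterogeneous data, the number of clients per round and the average harvesting rates do not determine the speed of learning.
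\end{abstract}

\section{Introduction}

In federated learning (FL) with energy harvesting (EH) devices, a client can join a training round only if its battery holds enough energy. Shen, Yang and Xu \cite{shen} formulated this problem as EHFL. For identically distributed local data, they bounded the error of stochastic gradient descent in terms of the smallest number of clients in any round, and they recommended a scheduler that keeps this number large. They left heterogeneous data open. Their bound also leaves open what the best joint design of scheduler and optimizer can achieve.

Other work on EHFL analyzes particular methods \cite{guler1,guler2,zhang} or evaluates variance reduction experimentally \cite{ehsag}. Analyses of irregular participation \cite{wangji,cho} take the participation pattern as given. Tyurin \cite{tyurin} obtained tight bounds for workers whose computing power varies arbitrarily, but unused computing power cannot be stored. Without energy constraints, recursive gradient estimators \cite{sarah,spider} make about $\sqrt M$ descent steps per $M$ client queries, and Peng, Tang and Jia \cite{peng} recently proved this optimal for individually smooth losses. We know of no published matching bounds for EHFL with general arrivals.

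The difficulty is that a battery turns availability into a decision. Energy spent now may be needed in a drought that has not yet begun, and energy saved may overflow. Moreover, the clients that have run out of energy are those whose gradients shaped the current model, so they are not an independent sample. A converse must cover all ways of resolving this coupling, and a causal scheduler must resolve it without knowing which clients will go dark.

In this paper, we show that the coupling is captured by one number, the energy depth $D$. Up to a polylogarithmic factor, the network is as powerful as $D$ steps of centralized gradient descent. The converse builds a loss function that identifies the clients whose gradients were used and makes further progress depend on those same clients. The scheduler combines a greedy pacing rule at the server with a randomized rule that each client runs on its own.

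\section{The EHFL Model}

\mypara{Learning model.} There are $M\ge2$ clients, and the objective is
\[
f(x)=\frac1M\sum_{i=1}^M f_i(x),\qquad f_i(x)=\Eb_{\xi\sim\mathcal D_i}\,l(x;\xi),\qquad x\in\Rb^d .
\]
No relation among the datasets $\mathcal D_i$ is assumed. All clients take part in a free set-up round $0$. In round $t=1,\dots,T$, a set $\Nc_t$ of clients participates, and each participant evaluates at most $K\ge3$ sample gradients. The set $\Nc_t$ may depend on all earlier rounds and on shared randomness. A participant's query points may depend on these and on its own answers in the current round. After round $T$, the server outputs any point $\hat x$, and the error is $\Eb\norm{\nabla f(\hat x)}$.

\mypara{Energy model.} We use the energy queue of \cite{shen}. Client $i$ has an integer battery size $B_i\ge1$, starts with $E_i(1)=B_i$, and harvests $A_i(t)\in\{0,1,2,\dots\}$ units in round $t$. Participation requires $E_i(t)\ge1$, and
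\begin{equation}\label{eq:queue}
E_i(t+1)=\min\{E_i(t)-\mathbf 1\{i\in\Nc_t\}+A_i(t),\,B_i\}.
\end{equation}
The array $A=(A_i(t))$ is arbitrary. An algorithm is \emph{clairvoyant} if it knows $A$ in advance. It is \emph{causal} if its decisions in round $t$ use only the harvests of rounds $1,\dots,t$.

The \emph{budget} of client $i$ on an interval of rounds $I=\{t_1,\dots,t_2\}$ is
\[
b_i(I)=B_i+\sum_{t_1\le t<t_2}A_i(t).
\]
Unrolling \eqref{eq:queue} shows that a schedule is feasible if and only if every client $i$ participates at most $b_i(I)$ times in every interval $I$.

\section{Convergence Analysis}

We first define the energy depth and state the converse. We then state the guarantee for the causal scheduler, and finally describe the scheduler. The proofs are in the Appendix. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

\subsection{A limit for all algorithms}

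\subsubsection{Assumptions}

\begin{Assumption}\label{as:smooth}
Each $l(\cdot\,;\xi)$ is $L$-smooth, that is, its gradient is $L$-Lipschitz. Also, $f(0)-\inf f\le\Delta$.
\end{Assumption}

\begin{Assumption}\label{as:var}
$\Eb_{\xi\sim\mathcal D_i}\norm{\nabla l(x;\xi)-\nabla f_i(x)}^2\le\sigma^2$ for all $i$ and $x$.
\end{Assumption}

\subsubsection{Main result}

Let $\alpha(b)=2-2^{-b}$, and let $b_{(k)}(I)$ be the $k$-th smallest budget on $I$. The \emph{capacity} of $I$ and the \emph{energy depth} are
\begin{equation}\label{eq:depth}
\capa(I)=\min_{1\le k\le M}\frac{M\,b_{(k)}(I)}{k^{1/\alpha(b_{(k)}(I))}},
\qquad
D=\min_{\mathcal P}\sum_{I\in\mathcal P}\min\{|I|,\capa(I)\},
\end{equation}
where $\mathcal P$ ranges over the partitions of $\{1,\dots,T\}$ into intervals. Note that $\capa(I)\ge1$ and $1\le D\le T$. A shortest-path computation gives $D$ in polynomial time.

\begin{Theorem}\label{thm:lower}
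Fix $M,T,K,L,\Delta$, the batteries and the arrivals $A$. For every randomized clairvoyant algorithm, there is a problem that satisfies Assumptions \ref{as:smooth} and \ref{as:var} with $\sigma=0$ and on which
\[
\Eb\norm{\nabla f(\hat x)}\ \ge\ c\sqrt{L\Delta/D}.
\]
\end{Theorem}

\begin{Remark}
Each interval of the minimizing partition has its own bottleneck, which is either the number of rounds or a group of $k$ poorly supplied clients. The group and its size may change from one interval to the next. If all batteries hold at least $\log_2\log_2M$ units, then $\capa(I)$ is within a factor $\sqrt2$ of $\min_k Mb_{(k)}(I)/\sqrt k$.
\end{Remark}

\begin{Remark}
The proof uses the random rotations and bounded reparametrization of \cite{ws,carmon}. Spreading a weak hidden direction over many clients is the idea of \cite{peng}. Identifying the data that an algorithm has used is in the spirit of interactive fingerprinting \cite{su}. The work here is to perform this identification inside one fixed smooth function whose gradients do not reveal how to evade it.
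\end{Remark}

\subsection{A causal algorithm}

Let $\ell=\lceil\log_2(2MT)\rceil$.

\begin{Theorem}\label{thm:upper}
Suppose Assumptions \ref{as:smooth} and \ref{as:var} hold. For all batteries and all arrivals $A$, the causal algorithm of Section \ref{sec:design} is feasible and satisfies
\[
\Eb\norm{\nabla f(\hat x)}\ \le\ C\sqrt{\ell^3L\Delta/D}+C\sigma/\sqrt{MK}.
\]
\end{Theorem}

\begin{Remark}
Suppose that local gradients are exact, or that $K\ge\sigma^2D/(ML\Delta)$. Then, on each arrival sequence separately, the algorithm's worst-case error is within a factor $C\ell^{3/2}$ of that of the best clairvoyant algorithm designed for that sequence. It needs no additional energy or storage, and it does not know $D$.
\end{Remark}

In Theorem \ref{thm:lower}, the hard problem depends on $A$. For the Bernoulli model of \cite{shen}, this dependence can be removed.

\begin{Corollary}\label{cor:bern}
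Let $A_i(t)$ be Bernoulli with mean $\lambda_i$, where $\lambda_1\le\dots\le\lambda_M$. Assume independence over time, but allow any dependence across clients. Let $B_i=B\ge\log_2\log_2M$ and $\sigma=0$, and put
\[
\bar D=\min\Big\{T,\ \min_k\,M(B+\lambda_kT)/\sqrt k\Big\}.
\]
Over problems fixed before the arrivals are drawn, the minimax error lies between $c\sqrt{L\Delta/\bar D}$ and $C\ell^2\sqrt{L\Delta/\bar D}$, for both causal and clairvoyant algorithms.
\end{Corollary}

\subsection{EH scheduler design}\label{sec:design}

Put $H=16\ell^2M$, $b_*=\lceil\log_2\log_2H\rceil$ and $w=(b_*+1)^2$. Client $i$ is \emph{large} if $B_i\ge4b_*$, and \emph{small} otherwise.

\mypara{Pacing.} Round $t$ is declared a \emph{step} if, with round $t$ counted, every interval $I$ ending at $t$ contains at most $\capa(I)$ steps. The model moves only at steps, which are numbered $s=1,\dots,N$. For $h\le s$, let $W(s,h)$ be the interval of rounds from step $s-h+1$ to step $s$.

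\mypara{Renewals.} Each client has \emph{renewals}, which take effect at the end of a round. Its \emph{age} $a_i(s)$ is the number of steps since its last renewal, or since the start, counting step $s$. A small client renews in every round with $A_i(t)\ge1$. A large client renews at step $s$ if
\[
a_i(s)\ge4\ell\,\tau_i(s),\qquad\text{where }\ \tau_i(s)=\max_{1\le h\le s}\frac{h}{b_i(W(s,h))}.
\]
A similar maximum over windows is used in online speed scaling \cite{bkp}. Steps and renewals depend only on $A$.

\mypara{Participation.} Client $i$ keeps $m_i=\min\{B_i,b_*\}$ virtual \emph{cells}, numbered $1,\dots,m_i$ and initially full. At a step, let $e$ be the highest index of a full cell, with $e=0$ if there is none. If $e\ge1$ and the age is $a$, the client \emph{fires} with probability
\[
q(e,a)=\frac{(a/H)^{2^{-e}}}{2^e\,w\,a},
\]
and firing empties cell $e$. The resulting doubly exponential tail resembles the one in balanced allocations \cite{abku}.

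The client's renewals cycle through $m_i+1$ uses: refill cell $1$, \dots, refill cell $m_i$, \emph{refresh}. A refresh is carried out in the round of the renewal, except that a small client with no full cell at the start of that round postpones it by one round. A client participates exactly when it fires or refreshes.

\mypara{Model update.} The server keeps an estimate $\hat g_i$ for each client and updates it recursively, as in \cite{sarah,spider}. If client $i$ fires at step $s$, it draws one sample $\xi$, and the server adds
\[
\big(\nabla l(x_s;\xi)-\nabla l(x_{s-1};\xi)\big)/q(e,a)
\]
to $\hat g_i$. The server then sets $v_s=\frac1M\sum_i\hat g_i$ and $x_{s+1}=x_s-\eta v_s/\norm{v_s}$, with $0/0=0$. A refresh replaces $\hat g_i$ by the mean of $K-2$ fresh sample gradients at $x_s$, where $s$ is the last step no later than the renewal. The replacement is made after $v_s$ and before $v_{s+1}$ is formed, whether or not the refresh is postponed.

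The steps are grouped into stages of lengths $n=1,2,4,\dots$, and a stage of length $n$ uses $\eta=\sqrt{\Delta/(L\ell^3n)}$. At the first step of a stage, $x_s$ is reset to $0$, each $\hat g_i$ is reset to the mean of $K$ sample gradients at $0$ from the set-up round, and no increments are added. The output is a uniformly random iterate of the last completed stage.

\section{Examples}

In both examples, all batteries have size $B$.

\mypara{A few dark clients.} Suppose $k$ clients never harvest and the others harvest one unit per round. Then $D=\min\{T,BMk^{-1/\alpha(B)}\}$. The optimal error eventually stops decreasing, although $M-k$ clients can participate in every round.

\mypara{Day and night.} Split the clients into two halves that take turns harvesting one unit per round, and switch every $\tau\le T$ rounds. Cutting at the switches gives an upper bound on $D$. For a lower bound, note that $\capa(I)\ge BM^{1-1/\alpha(B)}$ always holds, and that $\capa(I)\ge c|I|$ when $|I|\ge4\tau$. Hence, up to constants,
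\[
D\asymp T\min\big\{1,\ BM^{1-1/\alpha(B)}/\tau\big\}.
\]
For every $\tau$, the harvesting rate is $1/2$ and $M/2$ clients can participate in each round, yet $D$ varies without bound. A battery of order $\tau/\sqrt M+\log\log M$ suffices for $D\asymp T$.

\section{Conclusions}

The energy depth determines the optimal rate of non-convex EHFL on every arrival sequence up to a polylogarithmic factor, and one causal scheduler attains this rate. Several questions remain. We do not know whether the logarithmic gap is necessary, and we do not claim that the noise term is optimal for small $K$. Small clients observe the harvest of the current round, and we have not removed this requirement. Finally, the converse concerns dimension-free guarantees, and its hard problems have very large dimension.

\newpage
\appendix

\section{Proof of Theorem \ref{thm:lower}}

We first reduce the theorem to a statement about combinatorial plans, and then turn plans into loss functions. Auxiliary notation is local to this section.

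\subsection{Plans}

Let $c_0=10^{-15}$. A \emph{plan} is a finite tree whose root has depth $1$ and whose leaves have depth $Z+1$. Each internal node $\nu$ carries a nonempty set $S=S_\nu$ of clients and has one of two types.
\begin{itemize}
\item A \emph{probe} has one child, which is \emph{unlocked} by every nonempty $Q\subseteq S$. Its cost is $M/|S|$.
\item An \emph{audit} $(S,k)$, where $1\le k\le c_0|S|$, has one child for each label $X\subseteq S$ with $|X|\ge k$. This child is unlocked by $Q$ if $X\subseteq Q$. The cost is $M\sqrt k/|S|+|S|/k$.
\end{itemize}
At each depth, the union of the sets $S_\nu$ must contain at most $M/2$ clients. Let $p_j\ge1$ be the largest cost at depth $j$. The \emph{price} of the plan is $P=\sum_jp_j$.

A schedule \emph{completes} the plan if there are a root-to-leaf path $\nu_1,\dots,\nu_{Z+1}$ and disjoint intervals $I_1<\dots<I_Z$ in $\{0,\dots,T\}$ such that, for each $j$, the members of $S_{\nu_j}$ that participate during $I_j$ unlock $\nu_{j+1}$.

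\begin{Proposition}\label{prop:red}
Let the arrivals be fixed or random. Suppose that, with probability at least $1/2$, no feasible schedule completes a given plan of price $P$. Then every clairvoyant algorithm has error at least $c\sqrt{L\Delta/P}$ on some fixed problem with $\sigma=0$.
\end{Proposition}

\begin{Lemma}\label{lem:block}
Let $S$ be a set of $n\le M/2$ clients and let $b\ge1$ be an integer. There is a plan of price at most $CbMn^{-1/\alpha(b)}$ whose completion requires some client of $S$ to participate more than $b$ times.
\end{Lemma}

\begin{proof}
If $n<1/c_0$, probe one client $b+1$ times. Otherwise put $\rho=n^{-1/(2^{b+1}-1)}$, so that $n^{-1/\alpha(b)}=\sqrt{\rho/n}$.

If $\rho>c_0$, use $\lceil2b/c_0\rceil$ successive audits $(S,c_0n)$. Each costs at most $CM/\sqrt n\le CMn^{-1/\alpha(b)}$, and together they require $2bn$ participations.

If $\rho\le c_0$, put $k_j=n\rho^{2^j-1}$ and $S_0=S$. Then $k_j\le c_0k_{j-1}$ and $k_b=n^{1/\alpha(b)}\ge1$. At depth $j=1,\dots,b$, use the audit $(S_{j-1},k_j)$, and in each child let $S_j$ be a subset of its label of size $\lceil k_j\rceil$. Finally, probe $S_b$. A client that answers this probe has participated $b+1$ times. Since
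\[
M\sqrt{k_j}/k_{j-1}=M\sqrt{\rho/n}=M/k_b\qquad\text{and}\qquad|S_{j-1}|/k_j\le M/k_b,
\]
the price is at most $(2b+1)M/k_b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}, given Proposition \ref{prop:red}]
Take a minimizing partition in \eqref{eq:depth}. Split each interval with $|I|\le\capa(I)$ into single rounds, and add round $0$ as a single round. To each single round, assign two successive probes of $\lfloor M/2\rfloor$ clients. To each remaining interval $I$, assign the plan of Lemma \ref{lem:block} for the $k$ clients and the budget $b_{(k)}(I)$ that attain $\capa(I)$. If $k>M/2$, keep only $\lfloor M/2\rfloor\ge k/3$ of these clients.

No piece's plan can be completed within that piece. Concatenate the plans in time order, attaching a copy of the next plan to every leaf. By induction, the part of a completion that belongs to the $r$-th plan ends after the $r$-th piece. The concatenation therefore cannot be completed, and its price is at most $CD$.
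\end{proof}

The rest of this section proves Proposition \ref{prop:red}. We build functions to be maximized and change sign at the end. A subspace $V$ is \emph{invariant} for $g$ if $\nabla g(V)\subseteq V$. Let $\chi$ be a smooth radial function with values in $[0,1]$ that equals $1$ for $\norm x\le10$, equals $0$ for $\norm x\ge20$, and satisfies $\norm{\nabla\chi}\le1/5$. We use the same radial profile in every dimension.

\subsection{The function of one node}

\begin{Lemma}\label{lem:node}
There is an absolute constant $\kappa\in(0,1/10)$ with the following property. For each internal node of cost at most $p$, there are a Euclidean space with distinguished coordinates $\psi$, one per child; functions $R_0$ and $R_i$, $i\in S$; a positive semidefinite quadratic form $q$; and subspaces $V(Q)$ that increase with $Q\subseteq S$, with $V(\emptyset)=\{0\}$. With $R=R_0+\frac1M\sum_{i\in S}R_i$, they satisfy the following.
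\begin{enumerate}
\item[(a)] $R_0$, $R_i$ and $q$ are $Cp$-smooth. Each of $R_0,R_i$ depends on a subset of the coordinates and vanishes when these have norm at least $C$. Also, $|R(v)|+|\ip v{\nabla R(v)}|\le C$ for all $v$.
\item[(b)] $V(Q)$ is invariant for $R_0$, for $q$, and for $R_i$ with $i\in Q$. It contains the axes of the children unlocked by $Q$ and is orthogonal to the axes of the other children.
\item[(c)] If $v\in V(S)$ and $\norm{\nabla(R-q)(v)}\le\kappa$, then $\norm\psi\ge\kappa^2/(2p)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $n=|S|$. For a probe, take $v=\psi\in\Rb$, $R_0=0$, $R_i=\frac Mn\chi(\psi)\psi$ and $q=\psi^2/2$, with $V(Q)=\Rb$ for $Q\ne\emptyset$. The claims are immediate.

An audit uses three blocks. The block $x$ must combine the vectors of many clients, the block $y$ marks which clients were used, and the block $w$ converts the marks into labels.

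\mypara{The block $x$.} Put $\bar k=2\cdot10^8k$, $\Lambda=n/\bar k\ge1$ and $\gamma=200\sqrt{\bar k}$. Let $u$ and $e_i$, $i\in S$, be orthonormal. Write $x=tu+\sum_iz_ie_i$ and $g_i=u+\gamma e_i$. The mean $\bar g$ of the $g_i$ satisfies $\norm{\bar g-u}=\gamma/\sqrt n\le1/10$.

\mypara{The block $y$.} For scalars $\beta\ge0$ and $y$, let
\[
\omega(\beta,y)=y\Big(\sqrt{\beta+y^2+1/n}-\sqrt{y^2+1/n}\Big).
\]
Differentiation gives $|\partial_\beta\omega|\le\frac12$, $|\partial^2_\beta\omega|\le\frac n4$, $|\partial_y^2\omega|\le6$, and
\[
0\le\partial_\beta\partial_y\omega=\frac{\beta+1/n}{2(\beta+y^2+1/n)^{3/2}}\le\frac{\sqrt n}2 .
\]
Integrating in $\beta$ gives $|\omega|\le\beta/2$, $0\le\partial_y\omega\le\sqrt\beta$, and
\begin{equation}\label{eq:push}
\partial_y\omega\ge2\cdot10^{-3}\sqrt\beta\qquad\text{if }\beta\ge\tfrac1{16n}\text{ and }y^2\le\beta.
\end{equation}
For $\beta\in[0,1/\bar k]^S$, write $\mu=\sum_i\beta_i$ and $\norm\beta_*^2=\mu^2+\bar k\norm\beta^2$. Then $\norm{\sum_i\beta_ig_i}\le200\norm\beta_*$. For $y\in\Rb^S$, define
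\[
E(x,y)=\max_{\beta\in[0,1/\bar k]^S}\Big\{\Lambda\sum_i\beta_i\big(\ip{g_i}x-\tfrac12\big)-\frac\Lambda2\norm\beta_*^2+\sum_i\omega(\beta_i,y_i)\Big\},
\]
and put $\Gamma(x,y)=E(x,y)-E(x,0)$.

Since $\Lambda\bar k=n$, the objective is $\frac34\Lambda$-strongly concave in $\norm\cdot_*$. A change $(dx,dy)$ alters its $\beta$-gradient by at most $200\Lambda\norm{dx}+\frac12\sqrt\Lambda\norm{dy}$ in the dual norm. The maximizer therefore moves by $\norm{d\beta}_*\le C(\norm{dx}+\norm{dy}/\sqrt\Lambda)$. Let $\beta$ and $\beta^0$ be the maximizers at $(x,y)$ and $(x,0)$, with sums $\mu$ and $\mu^0$. Danskin's theorem gives
\begin{equation}\label{eq:dans}
\nabla_x\Gamma=\Lambda\sum_i(\beta_i-\beta^0_i)g_i,\qquad\partial_{y_i}\Gamma=\partial_y\omega(\beta_i,y_i).
\end{equation}
Thus $\Gamma$ is $C\Lambda$-smooth.

Now assume $\norm x\le20$. Comparison with $\beta=0$ gives $\norm\beta_*\le8000$, and likewise for $\beta^0$. Hence $|\Gamma|\le C$, $\norm{\nabla_y\Gamma}\le C$ and $\norm{\nabla_x\Gamma}\le C\Lambda$. With $\clip$ denoting projection onto $[0,1]$, the optimality condition is
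\begin{equation}\label{eq:kkt}
\bar k\beta_i=\clip\big(t+\gamma z_i-\tfrac12-\mu+\xi_i\big),\qquad\xi_i=\frac{\partial_\beta\omega(\beta_i,y_i)}\Lambda,\qquad|\xi_i|\le\frac1{2\Lambda}.
\end{equation}
We draw two consequences. The first is
\begin{equation}\label{eq:back}
|\ip u{\nabla_x\Gamma}|+|\ip x{\nabla_x\Gamma}|\le C.
\end{equation}
Indeed, monotonicity in \eqref{eq:kkt} gives $|\mu-\mu^0|\le1/(2\Lambda)$, which bounds the first term. The arguments of $\clip$ for $\beta$ and $\beta^0$ then differ by at most $1/\Lambda$. So $|\beta_i-\beta_i^0|\le1/n$, and $\beta_i\ne\beta_i^0$ implies $|\ip{g_i}x-\frac12-\mu^0|\le\bar k\beta_i^0+1/\Lambda$. By \eqref{eq:dans}, the second term is at most $(\mu^0+1)+\frac12(\frac12+\mu^0)$.

The second consequence is
\begin{equation}\label{eq:mass}
\mu\ge t-\tfrac12\qquad\text{whenever }x\in\operatorname{span}\{g_i:i\in S\}.
\end{equation}
Suppose this fails. Then $t>1/2$ and $\mu<20$. On the span we have $\sum_iz_i=\gamma t$. Use $\clip(a)\ge\delta a-\delta^2a^2/4$ with $\delta=1/400$ in \eqref{eq:kkt} to get
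\[
\bar k\mu\ge\sum_i\clip(\gamma z_i)-\frac{\bar k}2\ge\gamma^2\Big(\frac1{800}-\frac1{1600}\Big)-\frac{\bar k}2>20\bar k,
\]
a contradiction. Taking $y=0$ shows that \eqref{eq:mass} also holds for $\mu^0$.

\mypara{The block $w$.} Put $\theta_i=\arctan(\sqrt{\bar k}\,y_i)$, and for each label $X$ let
\[
J(y)_X=\prod_{i\in X}\sin\theta_i\prod_{i\in S\setminus X}\cos\theta_i .
\]
This is a coordinate projection of the unit vector $\bigotimes_i(\cos\theta_i,\sin\theta_i)$. That vector, its first partial derivatives in $\theta$, and its mixed second partial derivatives are orthonormal. Each pure second partial derivative is its negative. Hence $\norm J\le1$, and the first and second derivatives of $J$ in $y$ have operator norms at most $\sqrt{\bar k}$ and $C\bar k$.

\mypara{Assembly.} Let $r=\kappa^2/p$ and $v=(x,\kappa y,rw)$, with $\psi=rw$. With a constant $C_1\ge1$ chosen below, define
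\begin{gather*}
R_i=\frac Mn\chi(x)\ip{g_i}x,\qquad
R_0=\chi(x)\chi(y/C_1)\big[\kappa\Gamma(x,y)+r\chi(w)\ip{J(y)}w\big],\\
q=\tfrac12\big(\norm x^2+\kappa\norm y^2+r\norm w^2\big).
\end{gather*}
Let $V(Q)$ consist of the $v$ for which $x\in\operatorname{span}\{g_i:i\in Q\}$, $y$ is supported on $Q$, and $w$ is supported on labels $X\subseteq Q$.

Each of $M\gamma/n$, $\Lambda$, $\sqrt{\bar k}$, $r\bar k$ and $1/r$ is at most $Cp$, and $r\sqrt{\bar k}\le C$. Together with the derivative bounds above and \eqref{eq:back}, this proves (a).

For (b), take $v\in V(Q)$ with $\norm x\le20$, and take $i\notin Q$. Then $z_i=y_i=\xi_i=0$, so \eqref{eq:kkt} and \eqref{eq:mass} give $\beta_i=\beta^0_i=0$. By \eqref{eq:dans}, $\nabla\Gamma\in V(Q)$. Moreover, $J_X=0$ for $X\not\subseteq Q$, and $\partial_{y_i}J_X=0$ for $X\subseteq Q$. The cutoffs and $q$ are radial within each block, so (b) follows.

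For (c), we examine the three blocks in order. In this part, the constants $C$ do not depend on $\kappa$, which is chosen last.

Let $R_x(x)=\chi(x)\ip{\bar g}x$. The derivative in the direction $u-x$ and \eqref{eq:back} give
\[
\ip{u-x}{\nabla R_x-x}\le C\kappa(1+\norm{u-x}).
\]
If $\norm x>10$, then $\norm{\nabla R_x}\le5.5$ and $\norm{u-x}\ge9$. The left side is then at least $2.5\norm{u-x}$, which is impossible for small $\kappa$. If $\norm x\le10$, the left side is at least $\norm{u-x}(\norm{u-x}-0.1)$. Hence $\norm{u-x}\le1/4$. Thus $\chi(x)=1$, and $\mu\ge1/4$ by \eqref{eq:mass}.

The term containing $J$ contributes at most $(r/\kappa)C\sqrt{\bar k}\le C\kappa$ to the gradient in the block $\kappa y$. Therefore
\[
\norm{\nabla_y[\chi(y/C_1)\Gamma]-y}\le C\kappa .
\]
The first vector is bounded independently of $C_1$. Choosing $C_1$ large thus forces $\norm y\le C_1$, and then $\sum_i(\partial_y\omega(\beta_i,y_i)-y_i)^2\le C\kappa^2$. The indices with $\beta_i<1/(16n)$ have total $\beta$-mass at most $1/16$. By \eqref{eq:push}, the other indices with $y_i^2\le10^{-6}\beta_i$ have mass at most $C\kappa^2\le1/16$. The remaining indices have mass at least $1/8$. Since $\bar k\beta_i\le1$, we get
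\[
\sum_i\sin^2\theta_i\ge\tfrac18\cdot\tfrac12\cdot10^{-6}\,\bar k\ge8k .
\]
Now $\norm{J(y)}^2$ is the probability that independent Bernoulli variables with means $\sin^2\theta_i$ sum to at least $k$. Chebyshev's inequality gives $\norm{J(y)}^2\ge1/2$.

If $\norm w\le1/2$, the gradient in the block $rw$ is $J(y)-w$, whose norm exceeds $\kappa$. Hence $\norm\psi\ge r/2$, which is (c).
\end{proof}

\subsection{Joining the nodes}

For a function $R$ from Lemma \ref{lem:node}, let $\hat R(s,v)=s^2R(v/s)$ if $s>0$, and $\hat R(s,v)=0$ otherwise. With $a=v/s$,
\begin{equation}\label{eq:persp}
\nabla_v\hat R=s\nabla R(a),\qquad\partial_s\hat R=s\big(2R(a)-\ip a{\nabla R(a)}\big).
\end{equation}
By (a), the functions $R_0$ and $R_i$ have bounded support in their own coordinates, and their values and first two derivatives are at most $Cp$. Differentiating \eqref{eq:persp} shows that $\hat R_0$ and $\hat R_i$ are $Cp$-smooth.

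Give each internal node $\nu$ of depth $j$ a block $v_\nu$ and the functions of Lemma \ref{lem:node} with $p=p_j$. Let $\psi_j$ collect the distinguished coordinates of these blocks, so that it is indexed by the nodes of depth $j+1$. Add a new block $\phi_j$ with the same index set.

Put $p_{Z+1}=1$ and $\varrho_j=C_2p_{j+1}$, with $C_2\ge1$ chosen below. The root has amplitude $s=1$. The amplitudes $s_\nu$ at depth $j+1$ are the coordinates of $\phi_j/\sqrt{\varrho_j^2+\norm{\phi_j}^2}$. Let $\Theta_j(0)=0$ and $\Theta_j'(a)=\min\{a,1,(\varrho_j+1-a)_+\}$. Define
\begin{align*}
\Psi_j&=\Theta_j(\norm{(\phi_j)_+})-\tfrac12\norm{(\psi_j-\phi_j)_+}^2-\tfrac12\norm{(-\psi_j-\phi_j)_+}^2,\\
F&=\sum_{j=1}^Z\Big(\Psi_j+p_j\sum_{\nu\text{ of depth }j}\big[\hat R_\nu(s_\nu,v_\nu/p_j)-q_\nu(v_\nu/p_j)\big]\Big).
\end{align*}
We write $Y\in\Rb^m$ for the whole variable, and split $F=\frac1M\sum_iF_i$ as follows. The term $p_j\hat R_{\nu,i}$ belongs to $F_i$. All other terms of depth $j$ are shared equally by the clients that lie in no set $S_\nu$ of that depth. Each of these clients receives them with a coefficient of at most $2$.

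Each $F_i$ is $C$-smooth. To see this, note that the node sum at depth $j$ is separable, and hence $Cp_j$-smooth in its own arguments. Its gradient in the amplitudes has norm at most $Cp_j$. The amplitude map has first and second derivatives bounded by $1/\varrho_{j-1}$ and $C/\varrho_{j-1}^2$. The chain rule then gives a constant bound for each depth. Each $\Psi_j$ is $C$-smooth, and each block occurs at no more than two depths.

Property (a) and $\sum_\nu s_\nu^2\le1$ at each depth also give, for all $Y$,
\begin{equation}\label{eq:range}
F(Y)-F(0)\le CP,\qquad\ip Y{\nabla F(Y)}\le CP .
\end{equation}

\begin{Lemma}\label{lem:stat}
Let $\varepsilon_0=\kappa^2/100$. If $v_\nu\in V_\nu(S_\nu)$ for all $\nu$ and $\norm{\nabla F(Y)}\le\varepsilon_0$, then $\phi_Z\ne0$.
\end{Lemma}

\begin{proof}
By (a) and \eqref{eq:persp}, depth $j+1$ contributes at most $Cp_{j+1}/\varrho_j$ to $\nabla_{\phi_j}F$. Choose $C_2$ to make this at most $\varepsilon_0$. Then $\norm{\nabla_{\phi_j}\Psi_j}\le2\varepsilon_0$. The three terms of this gradient are coordinatewise nonnegative. With $|\psi_j|$ taken coordinatewise, it follows that
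\begin{equation}\label{eq:ramp}
\Theta_j'(\norm{(\phi_j)_+})\le2\varepsilon_0,\qquad\norm{(|\psi_j|-\phi_j)_+}\le2\varepsilon_0,\qquad\norm{\nabla_{\psi_j}\Psi_j}\le2\varepsilon_0 .
\end{equation}
We show by induction that $\sum_\nu(s_\nu)_+^2\ge1/3$ at every depth. This holds at the root. Assume it at depth $j$. The gradient in the blocks $v_\nu$ gives
\[
\sum_{\nu:\,s_\nu>0}s_\nu^2\,\big\|\nabla(R_\nu-q_\nu)\big(v_\nu/(p_js_\nu)\big)\big\|^2\le9\varepsilon_0^2 .
\]
So the nodes to which (c) applies have $\sum s_\nu^2\ge1/4$. Each of them contributes a vector of norm at least $s_\nu\kappa^2/2$ to $\psi_j$. Hence $\norm{\psi_j}\ge\kappa^2/4>4\varepsilon_0$.

The second bound in \eqref{eq:ramp} now gives $\norm{(\phi_j)_+}>2\varepsilon_0$ and $\norm{(-\phi_j)_+}\le2\varepsilon_0$. The first bound then forces $\norm{(\phi_j)_+}\ge\varrho_j$. This proves the claim at depth $j+1$, and for $j=Z$ it proves the lemma.
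\end{proof}

A \emph{state} consists of a set of \emph{open} nodes, containing the root, and a set $Q_\nu\subseteq S_\nu$ for each open internal node. Every other open node must be unlocked by the set $Q_\nu$ of an open parent. A state is \emph{saturated} if all unlocked children are open. The subspace of a state is defined by $v_\nu\in V_\nu(Q_\nu)$ for open $\nu$, and by the vanishing of the blocks $v_\nu$ and the $\phi$-coordinates of all other nodes.

Given a saturated state with subspace $V$, add client $i$ to $Q_\nu$ at every open node with $i\in S_\nu$, without opening any node. Call the resulting subspace $V^{(i)}$. Then
\begin{equation}\label{eq:inv}
V^{(i)}\text{ is invariant for }F_i .
\end{equation}
Indeed, a node that is not open has $s_\nu=0$ and $v_\nu=0$, so it contributes no gradient. Open nodes are covered by (b). The Jacobian of the amplitude map preserves support on open nodes. Finally, $\Psi_j$ occurs in $F_i$ only at depths where $i$ was not added. At such a depth, the $\psi$- and $\phi$-coordinates of every child that is not open both vanish, and so do the corresponding partial derivatives of $\Psi_j$.

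\subsection{From subspaces to arbitrary algorithms}

After a random rotation, queries lie close to the invariant subspaces but not exactly in them. The next lemma removes this difference. Write $\Pi_V$ for orthogonal projection onto $V$.

\begin{Lemma}\label{lem:flat}
Let $g$ be $L_0$-smooth on $\Rb^m$, let $\mathcal V$ be a finite family of subspaces invariant for $g$, and let $\varepsilon>0$. There are $\delta>0$ and a $2L_0$-smooth function $\tilde g$, uniformly within $\varepsilon$ of $g$ in value and gradient, such that $\tilde g=\tilde g\circ\Pi_V$ within distance $\delta$ of each $V\in\mathcal V$.
\end{Lemma}

\begin{proof}
Close $\mathcal V$ under intersections, which preserves invariance. Process its members in order of nondecreasing dimension, keeping all members invariant for the current function $g$.

To process $V$, put $t=\operatorname{dist}(Y,V)$ and $h=g-g\circ\Pi_V$. Invariance gives $\norm{\nabla h}\le CL_0t$ and $|h|\le CL_0t^2$. Take a smooth $\zeta:[0,\infty)\to[0,1]$ that vanishes near $0$, equals $1$ for $t\ge\delta_V$, and satisfies $|t\zeta'|+|t^2\zeta''|\le\iota$. A slowly varying function of $\log t$ has these properties for any $\iota,\delta_V>0$. Replace $g$ by
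\[
g'=g\circ\Pi_V+\zeta(t)h .
\]
Almost everywhere, the Hessian of $g'$ is a convex combination of the Hessians of $g$ and $g\circ\Pi_V$, plus a term of norm at most $C\iota L_0$. The changes in value and gradient tend to zero with $\delta_V$. Also, $g'=g'\circ\Pi_V$ within a positive distance of $V$.

Consider another $W\in\mathcal V$. If $V\subseteq W$ and $Y\in W$, then $\nabla g'(Y)$ is a combination of $\nabla g(Y)$, $\nabla g(\Pi_VY)$ and $Y-\Pi_VY$. So $W$ remains invariant.

If $V\not\subseteq W$, which includes every $W$ processed earlier, then $V\cap W$ has already been processed. Let $Y$ be within $\delta_V$ of both $V$ and $W$. Then $Y$ and $\Pi_VY$ are within $C_{\mathcal V}\delta_V$ of $V\cap W$, where $C_{\mathcal V}$ depends only on the family. For small $\delta_V$, this gives $g(Y)=g(\Pi_{V\cap W}Y)=g(\Pi_VY)$. Hence $g'=g$ within distance $\delta_V$ of $W$, and the properties already established at $W$ persist.

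Taking $\iota$ and each $\delta_V$ small enough completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:red}]
Let $\varepsilon=\varepsilon_0/20$. Apply Lemma \ref{lem:flat} to each $F_i$ and all the subspaces in \eqref{eq:inv}. This gives functions $\tilde F_i$ with mean $\tilde F$, and a common $\delta$, which we may decrease. Let $U\in\Rb^{d\times m}$ be a uniformly random isometry, and put
\[
\pi(x)=\frac x{\sqrt{1+\norm x^2/r_0^2}},\qquad f_i(x)=-\tilde F_i\big(U^\top\pi(x)\big)+\frac\lambda2\norm x^2 .
\]
Here $\lambda=\varepsilon^2/G$, where $G=CP\ge1$ is the bound in \eqref{eq:range}. We take $r_0\ge\max\{3\varepsilon/\lambda,\max_i\norm{\nabla\tilde F_i(0)}\}$. The map $\pi$ is $1$-Lipschitz, has norm at most $r_0$, and has second derivative at most $C/r_0$. So each $f_i$ is $C$-smooth, and $f(0)-\inf f\le CP$.

Suppose $\norm{\nabla f(x)}\le\varepsilon$, and let $Y=U^\top\pi(x)$. Taking the inner product of $\nabla f(x)$ with $x$ and using \eqref{eq:range} gives $\lambda\norm x^2\le G+2\varepsilon\norm x$. Hence $\lambda\norm x\le3\varepsilon$ and $\norm x\le r_0$. The Jacobian of $\pi$ at $x$ then has eigenvalues at least $1/3$, so $\norm{\nabla\tilde F(Y)}\le12\varepsilon$. We have shown that
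\begin{equation}\label{eq:transfer}
\norm{\nabla f(x)}\le\varepsilon\quad\Longrightarrow\quad\norm{\nabla F(U^\top\pi(x))}\le13\varepsilon .
\end{equation}

Consider the following ideal run of the algorithm. It starts from the state in which only the root is open and its set $Q$ is empty. In a round with current subspace $V$, participant $i$ is answered as if $\tilde F_i$ were $\tilde F_i\circ\Pi_{V^{(i)}}$. At the end of the round, each participant $i$ is added to $Q_\nu$ at all open nodes with $i\in S_\nu$. All unlocked children are then opened, with empty sets $Q$. If a leaf is ever opened, the opening times along its path show that the schedule completes the plan. The batteries enforce feasibility, so with probability at least $1/2$ no leaf is opened.

In the ideal run, the history before a round depends on $U$ only through its restriction to $V$. The queries of client $i$ in that round depend only on its restriction to $V^{(i)}$. Each new subspace is determined by information already revealed. Conditionally on that information, $U$ is therefore a uniform isometry from $(V^{(i)})^\perp$ into $(UV^{(i)})^\perp$. Every query $x$ of client $i$ thus satisfies
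\[
\Eb\operatorname{dist}\big(U^\top\pi(x),V^{(i)}\big)^2\le mr_0^2/(d-m).
\]
The same bound holds for $\hat x$ and the final subspace. There are at most $(T+1)MK+1$ such points. For large $d$, all these distances are below $\delta$ with probability at least $3/4$. On that event, Lemma \ref{lem:flat} shows that the real and ideal runs coincide.

Consequently, with probability at least $1/4$, the point $U^\top\pi(\hat x)$ is within $\delta$ of a state subspace on which $\phi_Z=0$. Lemma \ref{lem:stat} then gives $\norm{\nabla F(U^\top\pi(\hat x))}\ge20\varepsilon-C\delta>13\varepsilon$. By \eqref{eq:transfer}, $\Eb\norm{\nabla f(\hat x)}\ge\varepsilon/4$, and some fixed $U$ attains this bound.

Finally, apply the argument in the units given by $cLa^2f_i(x/a)$, where $a^2=c\Delta/(LP)$. These functions satisfy Assumption \ref{as:smooth}, and the error is at least $c\sqrt{L\Delta/P}$. Giving each client a single sample with this loss makes $\sigma=0$.
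\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

Fix $A$, so that steps and renewals are deterministic. We use $1+\ln M\le\ell$, $2^{b_*}\le C\ell$ and $w\le C\log^2(2\ell)$.

\mypara{Number of steps.} Build a partition backward from $T$. If the current round is a step, take it as a piece. Otherwise, some interval $I$ ending there contains more than $\capa(I)-1$ steps, and hence at least $\lfloor\capa(I)\rfloor\ge\capa(I)/2$. Take $I$ as a piece and continue. This shows that $N\ge D/2$.

\mypara{Feasibility.} For a small client, $E_i(t)$ is always at least the number of full cells plus the number of postponed refreshes. Indeed, this sum never exceeds $m_i\le B_i$. Firing or carrying out a postponed refresh lowers it by one. A refill, a postponement or an immediate refresh is paid for by the arrival in that round. An immediate refresh occurs only when a cell is full, so $E_i(t)\ge1$ at every participation.

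For a large client, let $s_0$ be the first step of an interval $I$, and let $s_1<\dots<s_r$ be the renewals in $I$. Put $u_k=s_k-s_0+1$. For $k\ge2$, the renewal rule gives $u_k-u_{k-1}\ge4\ell u_k/b_i(I)$, so
\[
u_{k-1}\le u_ke^{-4\ell/b_i(I)}.
\]
Since $1\le u_k\le T$, we get $r\le1+b_i(I)/4$. The client participates at most $m_i+r\le b_i(I)$ times in $I$.

\mypara{Ages.} Put $\alpha_i=\alpha(m_i)$. We claim that, at every step,
\begin{equation}\label{eq:ages}
a_i(s)\le H\ \text{ for all }i,\qquad\sum_i\big(a_i(s)/H\big)^{\alpha_i}\le C .
\end{equation}
Pacing gives $h\le\capa(W(s,h))$, and $bk^{-1/\alpha(b)}$ increases with $b$. Hence, for every integer $b\ge1$,
\begin{equation}\label{eq:count}
\#\{i:b_i(W(s,h))\le b\}\le(bM/h)^{\alpha(b)} .
\end{equation}
If this set is nonempty, then $bM/h\ge1$, so the bound also holds with exponent $2$.

A small client with $B_i=b$ and age at least $h$ has budget $b$ on $W(s,h)$. By \eqref{eq:count}, the $k$-th largest age among small clients with $B_i=b$ is at most $bMk^{-1/\alpha(b)}\le H$. These clients therefore have
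\[
\sum(a_i(s)/H)^{\alpha(b)}\le(bM/H)\,\ell\le b/\ell .
\]
The sum of these bounds over $b<4b_*$ is at most $C$.

For large clients, \eqref{eq:count} gives $\tau_i(s)\le M$. If $\tau_i(s)\ge\tau$, then $b_i(W(s,h))\le2h/\tau$ for some power of two $h$. There are at most $\ell$ such values of $h$, so at most $\ell(2M/\tau)^2$ clients have $\tau_i(s)\ge\tau$. Summing over ranks gives $\sum_i\tau_i(s)^2\le4M^2\ell^2$. The renewal rule gives $a_i(s)\le1+4\ell\tau_i(s-1)$, with $\tau_i(0)=0$. Hence large clients have $a_i(s)\le H$ and $\sum(a_i(s)/H)^2\le C$.

Finally, $z^{\alpha(b_*)}\le2z^2$ for $z\in[1/H,1]$. Replacing the exponents by $\alpha_i$ thus costs a factor of at most $2$, and \eqref{eq:ages} follows.

\mypara{Gaps.} The renewals of a client divide the steps $1,\dots,N$ into \emph{gaps}, some of which may be empty. Let $HZ_i(s)$ be the largest length among the gap containing $s$ and the $w-1$ preceding gaps. The steps of any gap contribute at most $g(g/H)^{\alpha_i}$ to $\sum_sZ_i(s)^{\alpha_i}$, where $g$ is that largest length. Charge this amount to a gap that attains it. Each gap is charged at most $w$ times, and a gap of length $g$ satisfies
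\[
g(g/H)^{\alpha_i}\le3\sum_{a=1}^g(a/H)^{\alpha_i}.
\]
With $Y_s=\sum_iZ_i(s)^{\alpha_i}$, the bound \eqref{eq:ages} now gives
\begin{equation}\label{eq:avg}
\sum_{s=1}^NY_s\le CwN .
\end{equation}

\mypara{Cell occupancy.} Realize firing by independent coins, one for each client, cell and step, with head probabilities $q(e,a)$. Only the coin of the highest full cell is used. Fix $i$ and $s$, and write $Z=Z_i(s)$ and $m=m_i$. Since
\[
\sum_{a=1}^gq(e,a)\le(g/H)^{2^{-e}}/w,
\]
the probability that cell $e$ has a head in the last $w$ gaps is at most $Z^{2^{-e}}$.

Let $\mathcal S_i(s)$ be the set of steps up to $s$ that follow both the client's last refresh before step $s$ and the first step of the current stage. This set is deterministic and lies in the last $m+1$ gaps, so $|\mathcal S_i(s)|\le wHZ$.

Suppose that the highest full cell at some $s'\in\mathcal S_i(s)$ has index $e<m$. Then cell $e+1$ has fired since it was last filled, and hence within the $m+1$ gaps up to $s'$. If $e+1<m$, cell $e+2$ was empty at that moment, and the argument repeats. Thus each of the cells $e+1,\dots,m$ has a head within the $(m+1)^2\le w$ gaps up to $s$. By independence,
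\begin{equation}\label{eq:occ}
\Pr\{\text{the index at }s'\text{ is }e\}\le Z^{2^{-e}-2^{-m}},\qquad0\le e\le m .
\end{equation}

\mypara{Estimation error.} Consider the last completed stage. Its length is $n\ge N/4$, and within it every sample gradient changes by at most $L\eta$ per step. At step $s$, the error $\hat g_i-\nabla f_i(x_s)$ is a sum of three parts.

The first part is the sampling error of the last refresh or of the set-up report. These errors come from fresh samples and are orthogonal across clients. They contribute at most $C\sigma/\sqrt{MK}$ to $\Eb\norm{v_s-\nabla f(x_s)}$.

The second part consists of the increments missed at steps of $\mathcal S_i(s)$ with $e=0$. By \eqref{eq:occ}, its expected norm is at most
\[
L\eta\cdot wHZ\cdot Z^{1-2^{-m}}=L\eta\,wHZ^{\alpha_i}.
\]

The third part has one term for each step of $\mathcal S_i(s)$ with $e\ge1$, namely the added increment minus the true increment. Given the past, this term has mean zero and second moment at most $(L\eta)^2/q(e,a)$. The terms are therefore orthogonal across steps. They are also orthogonal across clients, by conditional independence. Since $a\le HZ$, we have $1/q(e,a)\le2^ewHZ^{1-2^{-e}}$. By \eqref{eq:occ}, the second moment of the third part is at most
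\[
(L\eta)^2\,wHZ\sum_{e=1}^m2^ewHZ^{1-2^{-m}}\le C\ell\,(L\eta\,wH)^2Z^{\alpha_i}.
\]

Adding the three parts over the clients gives
\[
\Eb\norm{v_s-\nabla f(x_s)}\le\frac{C\sigma}{\sqrt{MK}}+CL\eta\,\frac{wH}M\Big(Y_s+\sqrt{\ell Y_s}\Big).
\]
By \eqref{eq:avg} and Jensen's inequality, the average of the last term over the stage is at most
\[
CL\eta\,\ell^2w\big(w+\sqrt{\ell w}\big)\le CL\eta\,\ell^3 .
\]

\mypara{Descent.} Smoothness gives
\[
f(x_{s+1})\le f(x_s)-\eta\norm{\nabla f(x_s)}+2\eta\norm{v_s-\nabla f(x_s)}+L\eta^2/2,
\]
where $x_{s+1}$ is taken before any reset. The stage starts at $0$, so summing over it yields
\[
\Eb\norm{\nabla f(\hat x)}\le\frac\Delta{\eta n}+CL\eta\,\ell^3+\frac{C\sigma}{\sqrt{MK}} .
\]
Substituting $\eta=\sqrt{\Delta/(L\ell^3n)}$ and $n\ge D/8$ proves the theorem. \qed

\section{Proof of Corollary \ref{cor:bern}}

For the upper bound, we claim that, with probability at least $1-1/T$,
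\[
b_i(I)\ge(B+\lambda_i|I|)/(C\ell)\qquad\text{for all }i\text{ and }I.
\]
When $\lambda_i|I|$ is below a large constant times $\ell$, this follows from $b_i(I)\ge B$. Otherwise it follows from the Chernoff bound and a union bound.

The condition on $B$ gives $k^{1/\alpha(b)}\le\sqrt{2k}$ for all $b\ge B$ and $k\le M$. On the above event, therefore, $\min\{|I|,\capa(I)\}\ge|I|\bar D/(C\ell T)$ for every $I$, and so $D\ge\bar D/(C\ell)$. Off the event, $D\ge1$. Averaging Theorem \ref{thm:upper} over $A$ and using $\bar D\le T$ gives the upper bound.

For the lower bound, if $\bar D=T$, use $T+2$ probes of $\lfloor M/2\rfloor$ clients. Otherwise, let $k$ attain the minimum in $\bar D$, and let $S$ consist of the first $\min\{k,\lfloor M/2\rfloor\}$ clients. By Markov's inequality, with probability at least $1/2$ these clients can afford at most $2|S|(1+B+\lambda_kT)$ participations in total. Use $\lceil C(B+\lambda_kT)\rceil$ successive audits $(S,c_0|S|)$, or as many probes of $S$ if $|S|<1/c_0$. For large $C$, this plan cannot be completed on that event. In both cases the price is at most $C\bar D$, and Proposition \ref{prop:red} applies. \qed

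\end{document}
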